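# WHICH CHEAP ANNOTATIONS CAN CERTIFY SHORTCUT UNLEARNING? A TRICHOTOMY FOR LINEAR SEGMENTATION HEADS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A segmenter trained on coarse masks can mistake artefacts for disease. Certified unlearning removes the offending pixels once an expert has marked them, but marking them is the expense that coarse masks were meant to avoid. We ask which cheap annotations let a few fine masks certify all $N$ images of a dataset, and we answer this for every deterministic annotation protocol. We assume that the logit is linear in $d$ frozen features, small on lesion boundaries, and larger by a *contrast* factor outside a tolerance band around them. The certificate covers every pixel outside this band. In the worst case, a protocol needs no fine masks, about $d$ of them, or nearly all $N$, and an explicit condition on masks with the same annotation decides which. The middle bound holds, up to logarithmic factors, for an exact expert at contrast at least $2\sqrt d$. It holds at any fixed contrast above one for a calibrated noisy expert who can be asked repeatedly. On masks without thin or crowded parts, bounding boxes belong to the last class, as do dilations wider than a fixed multiple of the tolerance. The *number of connected regions*, a single integer with no positional information, belongs to the middle class and admits polynomial-time operators. For the exact expert we also prove an exponential separation on unseen images and a guarantee when some images violate the model. No comparable saving is possible for heads with two trainable ReLU units.

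## 1 INTRODUCTION

Bounding boxes and dilated masks label some background as pathology. When that background contains a chest tube or an ink mark, a segmenter can learn to rely on it. Saab et al. (2022) show that spatially more specific annotations reduce this reliance. Anonymous (2026) treats the surplus pixels as a forget set and bounds the spurious information left after certified unlearning.

That certificate takes the forget set as given. However, the forget set of an image is known only after its fine mask has been bought, and the experiments of Anonymous (2026) buy 10–50% of the masks. The guarantee one would like is stronger: after paying for a few masks, the model should behave as if *every* image had been refined. The difficulty is that a shortcut may be exposed by one rare image, and nothing says which.

We show that the cheap annotation determines whether this guarantee is affordable. A fine mask reveals pixels whose logit is nearly zero. Linear algebra then identifies such pixels in other images, and so confirms contours there. It cannot confirm that an image has *no further contour*. The cheap annotation must supply this fact. A count of regions supplies it, whereas a box does not.

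**Our Contributions.** All results concern worst-case data and pixels outside a tolerance band. Unless stated otherwise, they assume the linear contrast model of Definition 2.1.

- **A trichotomy for annotation protocols.** Every deterministic protocol needs $0$, $\tilde\Theta(d)$ or nearly $N$ fine masks, and we characterise the three classes (Theorem 3.5). The upper bound needs either an exact expert and contrast $2\sqrt d$, or a calibrated noisy expert and any fixed contrast above one.
- **Counts succeed where boxes fail.** On regular masks, the region count is in the middle class and uses the fewest possible annotation values. Boxes and wide dilations are in the last class (Propositions 3.3 and 3.4). With an exact expert and contrast $2\sqrt d$, the gap persists on unseen images (Theorem 5.1).
- **The role of each assumption.** For the exact expert, low contrast makes the cost exponential in $d$, and $k$ arbitrary images spoil only $O(k)$ outputs. For heads with two trainable ReLU units, the middle class disappears (Section 5.2).

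## 2 THEORETICAL FORMULATION

### 2.1 Preliminaries

**Masks.** Let $\Omega$ be a grid of $P$ pixels in which horizontal, vertical and diagonal neighbours are adjacent. Distance is graph distance, so the ball $B(v,r)$ is an $\ell_\infty$ ball. Only our explicit examples use the planar grid, and the other arguments hold on any finite connected graph.

A mask is a map $Y:\Omega\to\{0,1\}$, and we write $\sigma_Y=2Y-1$. Its *regions* are the connected components of $\{Y=0\}$ and of $\{Y=1\}$. Its *boundary* $\partial Y$ is the set of pixels with a neighbour of the other label. Let
$$\mathrm{core}_r(Y)=\{v: Y\text{ is constant on }B(v,r)\}.$$
We fix an integer *tolerance* $h\ge1$ and write $\mathrm{core}(Y)=\mathrm{core}_h(Y)$. The core is disjoint from $\partial Y$, and its complement is the *tolerance band*.

**Cheap annotations.** Let $\mathcal M$ be any known family of admissible masks. A *protocol* is any function $c$ on $\mathcal M$. Examples are the image-level label, the bounding box, the dilation by a radius $\Delta$, and the number of regions.

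### 2.2 Mask Refinement as a Purchase

**Definition 2.1** (Linear Contrast Model)**.** Let $1<\kappa\le R$. An *instance* consists of masks $Y_1,\dots,Y_N\in\mathcal M$, features $\phi_i(v)\in\mathbb R^d$ of norm at most $1$, and a vector $w$ of norm at most $R$. The logits $f_i(v)=\langle w,\phi_i(v)\rangle$ must satisfy
$$|f_i|\le1\ \text{ on }\partial Y_i,\qquad \sigma_{Y_i}f_i>\kappa\ \text{ on }\mathrm{core}(Y_i).\tag{1}$$
We call $\kappa$ the *contrast*.

The features may come from any frozen encoder, and artefacts may depend on the disease in any way. The first condition holds, for example, if $Y_i$ is the indicator of $f_i>0$ and the logit changes by at most $1$ between neighbours. Nothing is assumed on the rest of the band.

An *operator* knows $\kappa$, $R$, all features and all annotations $c(Y_i)$. It can therefore also use any model trained on them. It adaptively buys fine masks, up to a fixed *budget*, and outputs masks $\hat Y_1,\dots,\hat Y_N$. We consider two experts.

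- The **exact expert** returns $Y_i$.
- The **noisy expert** returns a random mask $Z$ with $\mathbb P(Z(v)=1)=1/(1+e^{-f_i(v)})$. Pixels within a mask may be arbitrarily dependent. Purchases are independent draws, and an image may be bought repeatedly, at unit cost each time.

### 2.3 Certification against All Fine Masks

**Definition 2.2** (Certified Refinement)**.** Let $0<\delta<1/2$. An operator is *$\delta$-certified* if, on every instance, $\mathbb P(\hat Y_i(v)\ne Y_i(v))\le\delta$ for every $i$ and every $v\in\mathrm{core}(Y_i)$. It *succeeds* if it labels all these pixels correctly at once.

Our lower bounds assume only $\delta$-certification. Our upper bounds guarantee success.

*Remark 2.3* (From certified unlearning to certified refinement). An $(\varepsilon,\delta')$ certificate requires that the probability of every event under the operator is at most $e^\varepsilon$ times its probability under a reference learner, plus $\delta'$, and conversely (Sekhari et al., 2021). Suppose the reference is trained on all $N$ fine masks and mislabels each core pixel with probability at most $\beta$. Then the operator is $(e^\varepsilon\beta+\delta')$-certified. For a reference that always fits its core pixels, our lower bounds therefore hold at every $\varepsilon$. In the other direction, if the operator and the reference both succeed with probability $1-\delta$, their joint predictions on core pixels are $(0,\delta)$-indistinguishable.

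## 3 FROM CHEAP ANNOTATIONS TO CERTIFIED SHORTCUT REMOVAL

### 3.1 Defining Separation

Call a set of masks *coherent* if any two of them agree on the intersection of their cores. For $Q\subseteq\Omega$ and an annotation $a$, let
$$\mathcal C(Q,a)=\{Y'\in\mathcal M:\ c(Y')=a,\ \ Q\cap\mathrm{core}(Y')=\emptyset\}.$$
These are the masks with annotation $a$ whose band contains $Q$.

**Definition 3.1** (Complete and Separating Protocols)**.** A protocol is *complete* if $\mathcal C(\emptyset,a)$ is coherent for every $a$. It is *separating* if $\mathcal C(\partial Y,c(Y))$ is coherent for every $Y\in\mathcal M$.

A complete protocol already determines the core labels, and it is separating. Informally, a protocol is separating if one cannot add a contour to a mask without changing its annotation.

A *filling rule* is a map $\mathrm{Fill}(Q,a)$ that returns a mask or $\bot$. For every $Y\in\mathcal M$ and every $Q$ disjoint from $\mathrm{core}(Y)$, it must have two properties.

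- **(F1)** If $\mathrm{Fill}(Q,c(Y))\neq\bot$, then it agrees with $Y$ on $\mathrm{core}(Y)$.
- **(F2)** If $\partial Y\subseteq Q$, then $\mathrm{Fill}(Q,c(Y))\neq\bot$.

**Lemma 3.2.** *A protocol is separating if and only if it has a filling rule.*

All proofs are in Appendix A.

### 3.2 Counts, Boxes and Dilations

For a region $A$ of $Y$, write $A^\circ=A\cap\mathrm{core}(Y)$. Call $Y$ *regular* if:

- **(R1)** each $A^\circ$ is connected and contains a ball of radius $2h$;
- **(R2)** each pixel of each region $A$ is within distance $2h$ of $A^\circ$;
- **(R3)** no ball of radius $4h$ meets three regions;
- **(R4)** a fixed corner pixel $o$ is a core pixel with label $0$.

These conditions exclude necks, spikes and crowding at the scale of the tolerance. They allow many lesions, non-convex lesions and holes.

**Proposition 3.3** (Counting Separates)**.** *On regular masks, the number of regions has a filling rule computable in polynomial time.*

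**Proposition 3.4** (Spatial Specificity Does Not)**.** *Let $\mathcal M$ be the regular masks on a grid with sides at least $7(8h+1)$. The bounding box, the list of per-lesion boxes, and every dilation with $\Delta\ge12h+2$ are not separating. The bounding box and these dilations also fail on hole-free masks. The region count is not complete.*

*If the grid holds $q$ squares of side $8h+1$ with gaps and margins of that width, every separating protocol takes at least $q+1$ values on the masks with at most $q+1$ regions. The count attains this minimum.*

If lesions are known to have no holes and to avoid the frame, per-lesion boxes reveal the region count. They are then separating, and their positions are not needed.

### 3.3 Main Result: Zero, $d$ or $N$ Fine Masks

**Theorem 3.5** (Trichotomy)**.** *Fix a family $\mathcal M$ and a protocol $c$, and consider instances of Definition 2.1. Exactly one of the following cases applies.*

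**(a)** *The protocol is complete. Then an operator succeeds with no fine masks.*

**(b)** *The protocol is separating but not complete. Then:*

1. *With the exact expert and $\kappa\ge2\sqrt d$, a deterministic operator always succeeds with budget*
$$\frac{2d\ln R}{\ln(1+\kappa^2/d)-1}\le4d\ln R.\tag{2}$$
2. *With the noisy expert and any $\kappa>1$, an operator succeeds with probability at least $1-\delta$ with budget $O(d\gamma^{-2}\Lambda^6)$. Here $\gamma=\min\{\kappa-1,1\}$ and $\Lambda=\ln\frac{2NPRd}{\gamma\delta}$.*
3. *With either expert and $R\ge4(\kappa+1)$, every $\delta$-certified operator has budget at least $(1-2\delta)\min\{N,d-1\}$.*

*Both operators use polynomially many arithmetic operations and calls to the filling rule.*

**(c)** *The protocol is not separating. Let $d\ge5$, let $\kappa>1$ be arbitrary, and let*
$$R\ge R_0:=320\,d^2N^{4/(d-4)}\big(2\kappa+2+\ln(2N^2P)\big).$$
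*With either expert, every $\delta$-certified operator has budget at least $(1-2\delta)N-1$. This holds even if each $Y_i$ is exactly the indicator of $f_i>0$.*

The bounds can be compared at identical parameters. For $d=5$, fixed $\kappa\ge5$, a fixed grid and $R=R_0$, counts need $O(\log N)$ exact masks, while boxes need nearly $N$. If $\kappa\ge\max\{d,4\}$ and $R$ is polynomial in $\kappa$, the budget (2) is $O(d)$, which matches (b3) up to a constant for $N\ge d\ge2$.

**From refinement to reliance.** Let $S_i$ be the artefact mask of image $i$, and draw an image from any distribution on the dataset. For one foreground class, the global spurious mutual information of Anonymous (2026) is
$$\mathcal S_{\rm global}(\hat Y)=\sum_v\mathbb P(\hat Y(v)=1)\,I\big(S(v);Y(v)\mid\hat Y(v)=1\big).$$

**Corollary 3.6** (No Spurious Information)**.** *Suppose every artefact pixel is at distance more than $h$ from the lesions of its image. If an operator succeeds, it labels no artefact pixel as foreground. Hence $\mathcal S_{\rm global}(\hat Y)=0$ under every distribution on the dataset.*

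In particular, this covers any trap set selected from the dataset after the operator has run.

## 4 METHODOLOGY

Both operators compute a set $Q_i$ of pixels whose logits are known to be small, and pass it to the filling rule. By (F1), any answer is correct. By (F2), a refusal shows that image $i$ has a boundary pixel outside $Q_i$. Buying that image then gives new linear information. We call $x^\top V^{-1}x$ the *leverage* of $x$.

---

**Algorithm 1** Certified refinement with an exact expert

1. Set $V\leftarrow R^{-2}I$. Perform steps 2–4 for $i=1,\dots,N$.
2. Let $Q_i$ be the set of pixels $v$ such that $\phi_i(v)$ has leverage at most $\kappa^2$.
3. If $\mathrm{Fill}(Q_i,c(Y_i))\ne\bot$, output it as $\hat Y_i$.
4. Otherwise buy and output $Y_i$. Choose $v\in\partial Y_i\setminus Q_i$, put $b=\phi_i(v)$, and set $V\leftarrow(dV+bb^\top)/(d+1)$.

---

**Using disagreement between experts.** An exact mask only places a boundary logit in $[-1,1]$, and extrapolation amplifies this uncertainty by $\sqrt d$. Noisy masks allow nearly unbiased estimates, whose errors cancel. Given independent labels $Z_1,\dots,Z_L$ of one pixel, define
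$$X=\sum_{k=1}^L\frac1k\Big(\prod_{l\le k}Z_l-\prod_{l\le k}(1-Z_l)\Big).\tag{3}$$
When the logit is moderate, $X$ estimates it with bias exponentially small in $L$.

---

**Algorithm 2** Certified refinement with a noisy expert

**Require:** parameters $T,n,J_0,J,L,\lambda$ from Appendix A.5. Start with $U=\{1,\dots,N\}$ and run the following round $T$ times, stopping if $U$ is empty.

1. Set $V\leftarrow\lambda I$. Repeat $n$ times: draw $i$ uniformly from $U$ and buy $J_0$ masks of it. If some pixel has empirical foreground frequency in $[0.2,0.8]$ and a feature $b$ of leverage above $1$, *record* one such pixel and set $V\leftarrow V+bb^\top$.
2. For each recorded pixel, with feature $b_j$, let $\hat y_j$ be the average of $J$ copies of (3), each computed from fresh masks. Set $\hat w=V^{-1}\sum_jb_j\hat y_j$.
3. For $i\in U$, let $Q_i$ be the set of pixels with leverage at most $1$ and $|\langle\hat w,\phi_i(v)\rangle|\le1+\gamma/2$. If $\mathrm{Fill}(Q_i,c(Y_i))\neq\bot$, output it as $\hat Y_i$ and remove $i$ from $U$.

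Any image left at the end receives an arbitrary mask.

---

## 5 FURTHER RESULTS

### 5.1 The Separation Extends to Unseen Images

Suppose that pairs $(\phi,Y)$ are drawn independently from a distribution on which $Y$ is regular and Definition 2.1 holds with a common $w$. The *error* of a segmenter is the probability that it mislabels at least one pixel of $\mathrm{core}_{4h}(Y)$ in a fresh image. The fresh image carries no annotation.

**Theorem 5.1** (Exponential Saving in Fine Masks)**.** *Consider the exact expert and $\kappa\ge2\sqrt d$.*

**(a)** *From $N$ images with region counts and at most $4d\ln R$ fine masks, Algorithm 1 and one linear program produce a linear head. With probability at least $1-\delta$, its error is $O\big((d\ln(NP)+\ln(1/\delta))/N\big)$.*

**(b)** *Take the grid and any box or dilation protocol of Proposition 3.4, and let $m\ge d\ge5$. Every learner that buys at most $m$ masks has expected error $\Omega(d/m)$ on some such distribution, with $R$ polynomial in $\kappa$, $m$ and $\ln P$. This holds even with unlimited cheaply annotated images.*

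On these distributions, error $\alpha$ costs $\Omega(d/\alpha)$ fine masks with boxes. With counts, the cost is logarithmic in $1/\alpha$.

### 5.2 How Far the Assumptions Can Be Relaxed

**Images that violate the model.** Some images will be miscounted, irregular, or poorly represented by the encoder.

**Theorem 5.2** (Arbitrary Outliers)**.** *Consider region counts, the exact expert and $\kappa\ge2\sqrt d$. Suppose that all but at most $k$ images are regular, correctly counted, and satisfy (1). The bound $k\ge1$ is known, but the exceptional images are not. Let $m_0=\lceil4d\ln R\rceil$. There is an operator with budget $O(m_0d\ln(m_0P))$ that, with probability at least $0.9$, is correct on $\mathrm{core}_{2h}(Y_i)$ for all but $6k$ images.*

The budget depends on neither $N$ nor $k$. We do not claim that this operator runs in polynomial time.

**Contrast.** The next result determines the cost of low contrast, up to a factor $O(\ln\kappa)$ in the exponent.

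**Proposition 5.3** (Low Contrast)**.** *Consider a separating, incomplete protocol and the exact expert, with $5\le\kappa\le2\sqrt d$ and $R\ge4(\kappa+1)$. A budget of $\exp(O(d\kappa^{-2}\ln\kappa))\ln R$ suffices for success. Every $\delta$-certified operator has budget at least*
$$(1-2\delta)\min\Big\{N,\Big\lfloor\exp\tfrac{d-1}{144(\kappa+1)^2}\Big\rfloor\Big\}.$$

At fixed contrast, a calibrated noisy expert can therefore be exponentially cheaper than an exact one.

**Linearity.** Write $t_+=\max\{t,0\}$.

**Proposition 5.4** (Two ReLU Units)**.** *Replace the linear logit in (1) by $\langle w_0,\phi\rangle+\langle w_1,\phi\rangle_+-\langle w_2,\phi\rangle_+$, with unrestricted weights and $d=5$. For every incomplete protocol, every contrast and either expert, each $\delta$-certified operator has budget at least $(1-2\delta)N$.*

## 6 RELATED WORK

**Machine unlearning.** Certified unlearning starts from a known forget set (Sekhari et al., 2021; Koloskova et al., 2025). Anonymous (2026) introduced forget sets of pixels and pixel-level certificates, from which our question arises. Goel et al. (2024) study, empirically, unlearning when only part of the corrupted data has been identified. **We characterise when the unidentified part can be certified as well.**

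**Active learning.** Recovering all labels of a halfspace on an arbitrary pool can take $N$ queries (Dasgupta, 2004; Hanneke & Yang, 2015). Our lower bounds embed this obstruction in masks. It can be avoided, under various conditions, by comparisons (Kane et al., 2017), seeds (Bressan et al., 2022) or region queries (Kontonis et al., 2024). Asking an expert to find errors in proposed masks would give equivalence queries (Angluin, 1988). All of these add interaction, whereas our cheap annotations are collected once, before any model exists. The $S^2$ algorithm (Dasarathy et al., 2015) labels one graph by finding and deleting its cut edges, and our filling rule has a similar last step. **We give a necessary and sufficient condition on side information for labelling images that are never queried.**

**Techniques.** Predicting only at low leverage follows Li et al. (2008). The determinant potentials are those of Khachiyan (1996) and Abbasi-Yadkori et al. (2011). The $\sqrt d$ amplification, and its lower bound by nearly orthogonal vectors, appear in Du et al. (2020) and Lattimore et al. (2020). The use of tensor powers follows Barvinok (2014). The estimator (3) is a truncated form of inverse binomial sampling (DeGroot, 1959).

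**Weak and topological supervision.** Robinson et al. (2020) and Fotakis et al. (2021) give sufficient conditions under which coarse labels help. In the aggregation model of Xu et al. (2026), they save at most a constant factor. Known topology has been used as a training signal for segmentation (Hu et al., 2019; Clough et al., 2022). **We prove a worst-case exponential advantage of topological over positional annotation.**

## 7 LIMITATIONS

The certificate concerns predictions outside the tolerance band. It does not cover boundary pixels or the distribution of parameters. Our operators recover labels, on which a model is then trained, so the saving is in annotation and not in training time. The upper bounds rely on (1), and the noisy case also needs calibrated, repeated annotations. Thin structures such as vessels are not regular. Randomised and interactive protocols lie outside the trichotomy. The lower bounds are worst-case statements and do not imply that boxes are useless on a particular dataset. We have run no experiments.

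## 8 CONCLUSION

In the linear contrast model, with a noisy expert or sufficient contrast, a few fine masks can certify an entire dataset exactly when the cheap annotation rules out additional contours. Boxes and wide dilations can hide a contour, and certification then requires nearly every mask. For regular shapes, one integer per image reduces this to about $d$ masks.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been checked by a proof assistant.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.

Anonymous. Towards certified shortcut unlearning in medical imaging. Submission to ICLR 2027, 2026.

A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014.

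A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice, and M. Thiessen. Active learning of classifiers with label and seed queries. In *NeurIPS*, 2022.

J. Clough, N. Byrne, I. Oksuz, V. Zimmer, J. Schnabel, and A. King. A topological loss function for deep-learning based image segmentation using persistent homology. *IEEE TPAMI*, 44, 2022.

G. Dasarathy, R. Nowak, and X. Zhu. $S^2$: An efficient graph based active learning algorithm with application to nonparametric classification. In *COLT*, 2015.

S. Dasgupta. Analysis of a greedy active learning strategy. In *NeurIPS*, 2004.

M. DeGroot. Unbiased sequential estimation for binomial populations. *Annals of Mathematical Statistics*, 30, 1959.

S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

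D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Efficient algorithms for learning from coarse labels. In *COLT*, 2021.

S. Goel, A. Prabhu, P. Torr, P. Kumaraguru, and A. Sanyal. Corrective machine unlearning. *TMLR*, 2024.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

X. Hu, F. Li, D. Samaras, and C. Chen. Topology-preserving deep image segmentation. In *NeurIPS*, 2019.

D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

L. Khachiyan. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 21, 1996.

A. Koloskova, Y. Allouah, A. Jha, R. Guerraoui, and S. Koyejo. Certified unlearning for neural networks. arXiv:2506.06985, 2025.

V. Kontonis, M. Ma, and C. Tzamos. Active learning with simple questions. In *COLT*, 2024.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

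L. Li, M. Littman, and T. Walsh. Knows what it knows: A framework for self-aware learning. In *ICML*, 2008.

J. Robinson, S. Jegelka, and S. Sra. Strength from weakness: Fast learning using weak supervision. In *ICML*, 2020.

K. Saab, S. Hooper, M. Chen, M. Zhang, D. Rubin, and C. Ré. Reducing reliance on spurious features in medical image classification with spatial specificity. In *MLHC*, 2022.

A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. In *NeurIPS*, 2021.

J. Xu, S. Jha, A. Singh, and B. Wilder. When is coarse supervision worth it? Cost-aware learning under unknown aggregation. arXiv:2609.36704, 2026.

## A PROOFS

### A.1 Proof for Lemma 3.2

Let $c$ be separating. If $\mathcal C(Q,a)$ is coherent, let $\mathrm{Fill}(Q,a)$ be a mask that agrees with each member on that member's core. Otherwise return $\bot$. If $Q$ avoids $\mathrm{core}(Y)$, then $Y\in\mathcal C(Q,c(Y))$, which gives (F1). If also $\partial Y\subseteq Q$, then $\mathcal C(Q,c(Y))\subseteq\mathcal C(\partial Y,c(Y))$ is coherent, which gives (F2).

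Conversely, suppose a filling rule exists. By (F2), $\mathrm{Fill}(\partial Y,c(Y))$ is a mask. By (F1), it agrees with every $Y'\in\mathcal C(\partial Y,c(Y))$ on $\mathrm{core}(Y')$. This set is therefore coherent. □

### A.2 Proof for Proposition 3.3

Define $\mathrm{Fill}(Q,a)$ as follows. Call a component of $\Omega\setminus Q$ *large* if it contains a ball of radius $2h$. Return $\bot$ unless there are exactly $a$ large components. *Link* two large components if their distance is at most $4h+1$. Properly colour the link graph with $0$ and $1$, giving colour $0$ to the component of $o$, and return $\bot$ if this is impossible. Label large components by their colours and all other pixels by $0$. This takes polynomial time.

Let $Y$ be regular with $a$ regions, and let $Q$ avoid its core.

*Large components.* By (R1), each $A^\circ$ lies in a large component $K_A$. Conversely, suppose a component contains $B(v,2h)$, and let $A$ be the region of $v$. By (R2) the ball meets $A^\circ$, so the component is $K_A$. Thus there are exactly $a$ large components if and only if $A\mapsto K_A$ is injective.

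If $\partial Y\subseteq Q$, then no edge of $\Omega\setminus Q$ joins different regions. Hence $K_A\subseteq A$, and the map is injective. For both (F1) and (F2), it remains to show that injectivity implies a correct output.

*Every pixel of $K_A$ is within distance $h$ of $A$.* Otherwise, by connectedness, $K_A$ contains a pixel $v$ at distance exactly $h+1$ from $A$. Let $A'\neq A$ be its region. By (R3), $B(v,h+1)$ meets only $A$ and $A'$. So $B(v,h)\subseteq A'$, and $v$ lies in the core of $A'$. This gives $K_A=K_{A'}$, a contradiction.

*The link graph is the adjacency graph of the regions.* If $A$ and $A'$ are adjacent, (R2) puts their cores within distance $4h+1$, so $K_A$ and $K_{A'}$ are linked. If they are linked, the previous step puts $A$ and $A'$ within distance $6h+1$. A shortest path between them lies in a ball of radius $3h+1\le4h$. By (R3) it meets no third region, so $A$ and $A'$ are adjacent.

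The adjacency graph is connected and is properly coloured by $Y$. By (R4), this is its only proper colouring that gives $o$ the colour $0$. The output therefore agrees with $Y$ on every $A^\circ$. □

### A.3 Proof for Proposition 3.4

Suppose that $\partial Y\subseteq\partial Y'$ and that the masks differ at a pixel in both cores. If $c(Y)=c(Y')$, both lie in $\mathcal C(\partial Y,c(Y))$, so $c$ is not separating.

Let $s=8h+1$. The following masks are unions of $s\times s$ cells with a background margin of at least one cell. Distinct contours are a full cell apart and a ball of radius $4h$ has side $s$, which gives (R3). Cores are connected, have width at least $6h+1$, and are within distance $h$ of every pixel of their regions. So the masks are regular.

First, let $Y$ be a filled $3\times3$ block of cells, and let $Y'$ omit its central cell. The two masks have the same boxes, and the same dilation for $\Delta\ge4h+1$. They differ at the central pixel, which lies in $\mathrm{core}_{4h}$ of both.

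Second, take five consecutive cells in a row. Let $Y$ consist of the first and fifth, and let $Y'$ also contain the third. These hole-free masks have the same bounding box, and the same dilation for $\Delta\ge\lceil3s/2\rceil=12h+2$.

Two single cells in different positions show that the count is not complete. Finally, consider the masks formed by the first $j$ of $q$ separated squares, for $0\le j\le q$. By the first paragraph, a separating protocol gives them distinct annotations. □

### A.4 Proof for Theorem 3.5(a) and (b1)

For (a), output a mask that agrees with every member of $\mathcal C(\emptyset,c(Y_i))$ on its core.

For (b1), we show that Algorithm 1 maintains
$$0\prec V\preceq I,\qquad w^\top Vw\le1.\tag{4}$$
Both hold initially. Given (4), Cauchy–Schwarz shows that every $v\in Q_i$ satisfies
$$f_i(v)^2\le(w^\top Vw)\,\phi_i(v)^\top V^{-1}\phi_i(v)\le\kappa^2.$$
By (1), $Q_i$ avoids $\mathrm{core}(Y_i)$. Step 3 is therefore correct by (F1), and the pixel required in step 4 exists by (F2). Its feature satisfies $\|b\|\le1$ and $\langle w,b\rangle^2\le1$. The update is a convex combination of $V$ and $bb^\top$, so it preserves (4).

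Each update multiplies $\det V$ by
$$\Big(\frac d{d+1}\Big)^d\Big(1+\frac{b^\top V^{-1}b}{d}\Big)>\frac{1+\kappa^2/d}{e}.$$
The determinant starts at $R^{-2d}$ and never exceeds $1$. This gives (2), since $\kappa^2\ge4d$ and $\ln5-1>1/2$. The argument uses only the absolute values of the logits. □

### A.5 Proof for Theorem 3.5(b2)

Set $\lambda=(\gamma/6R)^2$, $M_0=\lceil2d\log_2(2/\lambda)\rceil$ and $T=\lfloor\log_2N\rfloor+1$. Let $L$ be the least positive integer with $6\cdot0.85^L\le\gamma/(6\sqrt{M_0})$, and set
$$n=4M_0+\Big\lceil8\ln\frac{3T}\delta\Big\rceil,\quad J_0=\Big\lceil200\ln\frac{6TnP}\delta\Big\rceil,\quad J=\Big\lceil\frac{72L^2}{\gamma^2}\ln\frac{6TNP}\delta\Big\rceil.$$

*Budget.* Suppose a round records $M$ pixels, and put $x=M/d$. Each record more than doubles $\det V$, while $\operatorname{tr}V\le d\lambda+M$. The inequality $\det V\le(\operatorname{tr}V/d)^d$ gives
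$$2^x\le1+x/\lambda\le(1+x)/\lambda\le2^{1+x/2}/\lambda.$$
Hence $M\le M_0$ on every execution. The budget is at most $T(nJ_0+M_0JL)$. We have $T,L,J_0=O(\Lambda)$, $M_0,n=O(d\Lambda)$ and $J=O(\gamma^{-2}\Lambda^3)$, so the budget is $O(d\gamma^{-2}\Lambda^6)$.

*Frequencies.* By Hoeffding's inequality, all frequencies in step 1 of all rounds are within $0.05$ of their means, except with probability $2TnPe^{-J_0/200}\le\delta/3$. Call a round *accurate* if its frequencies have this property. Boundary pixels have foreground probability in $[0.26,0.74]$. In an accurate round they all pass the frequency test, and every recorded pixel has foreground probability in $[0.15,0.85]$.

*Coverage.* Call an image *covered* if all its boundary features have leverage at most $1$. Within a round $V$ only grows, so covered images stay covered. Let $\xi_t=1$ if, just before draw $t$, at least half of $U$ is covered, or if draw $t$ selects an uncovered image. Otherwise let $\xi_t=0$.

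Given the past, $\xi_t=1$ with probability at least $1/2$. Thus $\sum_t\xi_t>n/4\ge M_0$ in every round, except with probability $Te^{-n/8}\le\delta/3$. Suppose an accurate round ends step 1 with less than half of $U$ covered. Then every $t$ with $\xi_t=1$ selected an uncovered image and so produced a record. This contradicts $M\le M_0$. Hence at least half of $U$ is covered.

*Estimation.* Condition on everything up to the end of step 1 of an accurate round. For a recorded pixel with foreground probability $p$,
$$\mathbb EX=\sum_{k=1}^L\frac{p^k-(1-p)^k}k,\qquad\ln\frac p{1-p}=\sum_{k=1}^\infty\frac{p^k-(1-p)^k}k.$$
Hence $|\mathbb E\hat y_j-\langle w,b_j\rangle|\le\sum_{k>L}0.85^k\le\gamma/(6\sqrt{M_0})$. Also $|X|\le L$.

Fix a feature $z$ of leverage at most $1$ and put $\alpha_j=z^\top V^{-1}b_j$. Since $\sum_jb_jb_j^\top\preceq V$, we have $\sum_j\alpha_j^2\le1$. The definition of $\hat w$ gives
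$$\langle\hat w-w,z\rangle=\sum_j\alpha_j(\hat y_j-\mathbb E\hat y_j)+\sum_j\alpha_j\big(\mathbb E\hat y_j-\langle w,b_j\rangle\big)-\lambda z^\top V^{-1}w.$$
The last term has absolute value at most $\sqrt\lambda R=\gamma/6$. So does the middle term, because $\sum_j|\alpha_j|\le\sqrt{M_0}$.

The masks in step 2 are fresh, so all copies of $X$ are independent. By Hoeffding's inequality, the first term exceeds $\gamma/6$ in absolute value with probability at most $2e^{-J\gamma^2/(72L^2)}$. Take a union bound over rounds, images and pixels. Except with probability $\delta/3$, in every accurate round, every feature $z$ of leverage at most $1$ satisfies
$$|\langle\hat w-w,z\rangle|\le\gamma/2.\tag{5}$$

*Conclusion.* Exclude the three failure events. By (5), $|f_i|\le1+\gamma\le\kappa$ on $Q_i$. So $Q_i$ avoids the core, and every output in step 3 is correct by (F1). If image $i$ is covered, (1) and (5) give $\partial Y_i\subseteq Q_i$, so (F2) removes it from $U$. Each round thus removes at least half of $U$. Since $N/2^T<1$, no image is left. □

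### A.6 Proof for Theorem 3.5(b3) and (c)

In all lower bounds, the noisy expert labels pixels independently. We only need to bound $\|w\|\max\|\phi\|$, since features and weights can be rescaled inversely.

**Lemma A.1** (Hidden Image)**.** *Let $I_j^+,I_j^-$, for $1\le j\le n$, be instances with identical features and annotations. Suppose a pixel $v^*$ of image $j$ is a core pixel with label $1$ in $I_j^+$ and a core pixel with label $0$ in $I_j^-$. Suppose there are laws $\mu_i$ such that, in $I_j^\pm$, the expert's answer on every image $i\ne j$ is within $\eta$ of $\mu_i$ in total variation. Then the budget $m$ of any $\delta$-certified operator satisfies $m\ge(1-2\delta-2m\eta)n$.*

*Proof.* Run the operator with answers drawn from the laws $\mu_i$. Some image $j\le n$ is bought with probability at most $m/n$. For one of the two signs, with probability at least $(1-m/n)/2$, image $j$ is never bought and $\hat Y_j(v^*)$ is wrong for $I_j^\pm$. Couple this run with a run on that instance. Until image $j$ is bought, the two runs coincide except with probability $m\eta$. Hence $\delta\ge(1-m/n)/2-m\eta$. □

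For a mask $Y$ and $0<\zeta\le1/2$, let $g_{Y,\zeta}$ equal $(\kappa+1)\sigma_Y$ on $\mathrm{core}(Y)$ and $\zeta\sigma_Y$ elsewhere. This logit satisfies (1) for $Y$.

*Proof of (b3).* Assume $d\ge2$, as there is otherwise nothing to prove. Since $c$ is incomplete, there are masks $Y^+,Y^-$ with the same annotation and a pixel $v^*$ in both cores, with $Y^+(v^*)=1$ and $Y^-(v^*)=0$. Put $g^\pm=g_{Y^\pm,1/2}$ and $D=g^--g^+$, so that $|D|\le2(\kappa+1)$.

Let $n\le N$, and let $a_1,\dots,a_n\in\mathbb R^{d-1}$ be unit vectors with
$$|\langle a_i,a_j\rangle|\le t:=\frac1{6(\kappa+1)}\qquad(i\neq j).\tag{6}$$
Set $a_i=0$ for $i>n$, and $\phi_i(v)=(g^+(v),D(v)a_i)$. In $I_j^+$ take $w=(1,0)$, so that every image has mask $Y^+$. In $I_j^-$ take $w=(1,a_j)$. Image $j$ then has logit $g^-$ and mask $Y^-$. Every other logit is within $1/3$ of $g^+$, so it satisfies (1) for $Y^+$. The product of norms is at most $\sqrt{10}(\kappa+1)\le R$.

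Choose $n=\min\{N,d-1\}$ orthonormal vectors. The logits of images $i\ne j$ then equal $g^+$, so Lemma A.1 applies to either expert with $\eta=0$. □

*Proof of (c).* Since $c$ is not separating, there are masks $Y,Y^+,Y^-$ with the same annotation such that the cores of $Y^\pm$ avoid $\partial Y$. Moreover, some $v^*$ in both cores has $Y^+(v^*)=1$ and $Y^-(v^*)=0$. Set
$$k=d-4,\quad q=\lceil N^{1/k}\rceil,\quad K=2\kappa+2+\ln(2N^2P),\quad\zeta=\frac1{6kq^2N^2P}.$$
Put $g^\pm=g_{Y^\pm,\zeta}$. Let $u=K\sigma_Y$ off $\partial Y$ and $u=2\zeta\sigma_Y$ on $\partial Y$. Choose distinct $z_1,\dots,z_N\in\{1,\dots,q\}^k$, and define
$$\phi_i(v)=\big(g^+(v),\ g^-(v),\ u(v)\|z_i\|^2,\ u(v)z_i,\ u(v)\big)\in\mathbb R^d.$$
In $I_j^\pm$ take $w=(e^\pm,1,-2z_j,\|z_j\|^2)$, where $e^+=(1,0)$ and $e^-=(0,1)$. Then
$$f_i=g^\pm+\|z_i-z_j\|^2u.\tag{7}$$

Image $j$ has logit $g^\pm$ and receives the mask $Y^\pm$. Every other image receives $Y$. To check (1) for $i\neq j$, note that $1\le\|z_i-z_j\|^2\le kq^2$.

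- Off $\partial Y$, we have $\sigma_Yf_i\ge K-\kappa-1=\kappa+1+\ln(2N^2P)$.
- On $\partial Y$, we have $|g^\pm|=\zeta$, because the cores of $Y^\pm$ avoid $\partial Y$. Hence $\zeta\le\sigma_Yf_i\le3kq^2\zeta=1/(2N^2P)$.

So (1) holds, and each mask is the indicator of a positive logit. Also $\|\phi_i(v)\|\le4Kkq^2$ and $\|w\|\le5kq^2$. Since $q\le2N^{1/k}$, their product is at most $R_0$.

For the exact expert, Lemma A.1 applies with $n=N$ and $\eta=0$. For the noisy expert, let $\mu_i$ return $Y$ off $\partial Y$ and independent fair bits on $\partial Y$. By the two bounds above, each pixel of an image $i\ne j$ is within $1/(2N^2P)$ of this law. We may therefore take $\eta=1/(2N^2)$. Either $m>N$, or the lemma gives $m\ge(1-2\delta)N-1$. □

### A.7 Proof for Corollary 3.6

An artefact pixel is a core pixel with label $0$, so a successful operator labels it $0$. Hence $S(v)=0$ whenever $\hat Y(v)=1$, and every conditional mutual information in the sum vanishes. □

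### A.8 Proof for Theorem 5.1

We use two standard bounds (Blumer et al., 1989, Appendices A2 and A3). Let a class of events have growth function $\Pi$, and draw $n$ independent points.

- **(V1)** If $n\ge8/\alpha$, the probability that some event of mass above $\alpha$ contains no sample point is at most $2\Pi(2n)2^{-\alpha n/2}$.
- **(V2)** The probability that some event of mass above $\alpha$ has empirical frequency at most half its mass is at most $8\Pi(2n)e^{-\alpha n/16}$.

By Sauer's lemma, homogeneous halfspaces in $\mathbb R^d$ induce at most $(r+1)^d$ patterns on $r$ points.

*(a)* Run Algorithm 1 and let $T_i=\mathrm{core}_{3h}(\hat Y_i)$. We claim that
$$\mathrm{core}_{4h}(Y_i)\subseteq T_i\subseteq\mathrm{core}(Y_i).\tag{8}$$
If $Y_i$ is constant on $B(v,4h)$, then $B(v,3h)$ lies in the core, where $\hat Y_i=Y_i$. This gives the first inclusion. If $v\notin\mathrm{core}(Y_i)$, then $B(v,h)$ contains both labels. By (R2), $B(v,3h)$ contains core pixels of both labels, so $v\notin T_i$.

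Find $\hat w$ with $\sigma_{\hat Y_i}(v)\langle\hat w,\phi_i(v)\rangle\ge1$ for all $i$ and all $v\in T_i$. By (8), this linear program has $w$ as a solution. Also by (8), every solution labels $\mathrm{core}_{4h}(Y_i)$ correctly for every $i$. The error events of linear heads have $\Pi(2N)\le(2NP+1)^d$, so (V1) gives the claim.

*(b)* Let $b=\lfloor d/5\rfloor$ and $n=\lceil8m/b\rceil$. In each of $b$ disjoint blocks of five coordinates, place the construction (7) with $k=1$ and $n$ images. Use the filled square of Appendix A.3 as $Y=Y^+$ and the square with a hole as $Y^-$. Let the distribution be uniform on these $bn$ images. In each block, choose the special index $j$ and the sign independently and uniformly. Then $R=20Kn^4\sqrt b$ is a valid norm bound.

The distribution of features and annotations does not depend on these choices, so we may give it to the learner. We also reveal a block's index and sign if its special image is bought, and call the block *found*.

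At most $2m/n$ blocks receive $n/2$ or more purchases. A purchase in an unfound block with fewer than $n/2$ earlier purchases finds it with conditional probability at most $2/n$. The expected number of found blocks is therefore at most $4m/n\le b/2$.

In an unfound block, the sign is uniform given the transcript and the special index. The learner thus mislabels the central pixel of the special image with probability $1/2$, and this pixel lies in $\mathrm{core}_{4h}$. The expected error is at least
$$\frac b2\cdot\frac12\cdot\frac1{bn}=\frac1{4n}=\Omega(d/m).\qquad\square$$

### A.9 Proof for Theorem 5.2

Call the exceptional images *bad* and the others *good*. We use the filling rule of Appendix A.2.

*First phase.* Start with $V=R^{-2}I$ and $U=\{1,\dots,N\}$, and repeat the following. Apply steps 2–3 of Algorithm 1 to every image in $U$, and remove those that receive an output. Stop if $|U|\le20m_0k$ or if $m_0$ masks have been bought. Otherwise apply step 4 to a uniformly random member of $U$ and remove it. Skip the update if the required pixel does not exist.

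Each purchase is bad with conditional probability below $1/(20m_0)$. With probability at least $0.95$, all purchases are good, and we condition on this. Then (4) holds throughout, so all outputs on good images are correct on their cores.

The phase also ends with $|U|\le20m_0k$. Indeed, if $m_0$ masks were bought, a good image left in $U$ would permit a further update. This would contradict the determinant bound of Appendix A.4, so only bad images can remain. If $U$ is empty, we are done.

*Second phase.* Say that $w'\in\mathbb R^d$ *misses* image $i$ if $|\langle w',\phi_i(v)\rangle|>1$ for some $v\in\partial Y_i$. Say that it *explains* image $i$ if there is a regular mask $Y_i'$, with the annotated number of regions, such that $|\langle w',\phi_i(v)\rangle|>1$ on $\mathrm{core}(Y_i')$. The second property can be checked without buying a mask.

Buy the masks of $n=\lceil Cm_0d\ln(m_0P)\rceil$ independent uniform draws from $U$, where $C$ is a large absolute constant. Among the vectors that explain all but at most $k$ images of $U$, choose a $w'$ that misses the fewest draws. Output $Y_i'$ on each image it explains, and anything elsewhere. The true $w$ is eligible, and it misses only bad images.

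Put $\rho=k/|U|\ge1/(20m_0)$. By the Chernoff bound, $w$ misses at most $2\rho n$ draws, except with probability $e^{-\rho n/3}$. The same then holds for $w'$.

The events "is missed by a given vector" have $\Pi(2n)\le(4nP+1)^{d+1}$. By (V2) with $\alpha=4\rho$, any vector that misses more than $4k$ images of $U$ misses more than $2\rho n$ draws, except with probability $8(4nP+1)^{d+1}e^{-\rho n/4}$. Since $d\le m_0$, the two exceptional probabilities sum to at most $0.05$ for large $C$. Outside these events, at most $k+k+4k$ images are bad, unexplained or missed.

*Correctness.* Take any other image of $U$. It is explained and not missed, so $\partial Y_i$ avoids $\mathrm{core}(Y_i')$. Both masks are regular and have the same count. By (F2) for $Y_i$, $F=\mathrm{Fill}(\partial Y_i,c(Y_i))$ is a mask.

Appendix A.2, applied to $Y_i$, shows that $F=Y_i$ on all large components, because $K_A\subseteq A$. Applied to $Y_i'$, it shows that $\mathrm{core}(Y_i')$ lies in the large components and that $F=Y_i'$ there. Hence $Y_i=Y_i'$ on $\mathrm{core}(Y_i')$.

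Now let $v\in\mathrm{core}_{2h}(Y_i)$. By (R2), $B(v,2h)$ contains a pixel $v'\in\mathrm{core}(Y_i')$ with $Y_i'(v')=Y_i'(v)$. Therefore $Y_i'(v)=Y_i'(v')=Y_i(v')=Y_i(v)$. □

### A.10 Proof for Proposition 5.3

*Upper bound.* Let $k=\lceil22d/\kappa^2\rceil\le26d/\kappa^2$. Replace $\phi$ and $w$ by $\phi^{\otimes k}$ and $w^{\otimes k}$. The new logits are $f_i^k$, so their absolute values have contrast $\kappa^k$, with norm bound $R^k$. Symmetric tensors form a space of dimension
$$d'=\binom{d+k-1}k\le\big(e(1+d/k)\big)^k\le(\kappa^2/4)^k,$$
where the last step uses $\kappa\ge5$. Thus $\kappa^k\ge2\sqrt{d'}$. Appendix A.4 gives the budget
$$4d'k\ln R\le k\kappa^{2k}\ln R=\exp\big(O(d\kappa^{-2}\ln\kappa)\big)\ln R.$$

*Lower bound.* With $t$ as in (6), draw $n=\min\{N,\lfloor e^{(d-1)t^2/4}\rfloor\}$ independent uniform vectors from $\{\pm(d-1)^{-1/2}\}^{d-1}$. By Hoeffding's inequality, (6) fails with probability at most $n(n-1)e^{-(d-1)t^2/2}<1$. Use vectors satisfying (6) in the construction for (b3). The exact expert returns $Y^+$ on every image $i\ne j$, so Lemma A.1 applies with $\eta=0$. □

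### A.11 Proof for Proposition 5.4

Take $Y^\pm$, $g^\pm$ and $D$ from the proof of (b3). Let $K=2(\kappa+1)$ and $\phi_i(v)=(g^+(v),D(v),i^2,i,1)$. Both $s_i=1$ and $s_i=(i-j)^2$ are linear functions of these features. For either choice,
$$f_i=g^++(D-Ks_i)_+-(-D-Ks_i)_+$$
is a logit of the stated form. It equals $g^+$ when $s_i\ge1$ and $g^-$ when $s_i=0$. Use $s_i=1$ in $I_j^+$ and $s_i=(i-j)^2$ in $I_j^-$. Lemma A.1 applies to either expert with $n=N$ and $\eta=0$. □
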